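\documentclass[11pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\inr}{inr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dive}{div}

\title{A short proof of $C^{1,1}$ regularity\\ for optimal convex shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lamboley and Prunier showed that a convex body which minimizes the perimeter
plus a locally Lipschitz function of the volume, the torsional rigidity and
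finitely many Dirichlet and Neumann eigenvalues is of class $C^{1,1}$. We give
a short proof of this theorem, in every dimension, with or without volume
constraint. It rests on one inequality: if $M$ is the union of the balls of
radius $r$ contained in a convex body $K$, then
$|K\setminus M|\le r\,(P(K)-P(M))$. A quasi-minimizer of the perimeter among
convex sets must therefore coincide with $M$ when $r$ is small. We remove the
volume constraint by the Brunn--Minkowski inequality, and we derive the
estimates on the PDE terms from the maximum principle. We also observe that
the quasi-minimizers are exactly the sums of a compact convex set and a ball.
\end{abstract}

\section{Introduction}

This paper deals with the smoothness of convex bodies that minimize a
perturbation of the perimeter. Let $N\ge2$, and let $\K^N$ be the class of
convex bodies of $\R^N$, that is, of compact convex sets with nonempty
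interior. We write $|K|$ for the volume of $K$ and
$P(K)=\mathcal H^{N-1}(\partial K)$ for its perimeter. Given a functional
$R:\K^N\to\R$, we consider the problem
\begin{equation}\label{eq:pb1}
\inf\big\{P(K)+R(K),\ K\in\K^N,\ K\subset D\big\},
\end{equation}
where $D$ is an arbitrary subset of $\R^N$, and the problem
\begin{equation}\label{eq:pb2}
\inf\big\{P(K)+R(K),\ K\in\K^N,\ K\subset D,\ |K|=V_0\big\},
\end{equation}
where $D\in\K^N$ and $0<V_0<|D|$. Our aim is a simple proof of the following
result of Lamboley and Prunier \cite[Theorem 1.1]{LP}. In the statement, $\tau$
is the torsional rigidity, and $\lambda_k$, $\mu_k$ are the Dirichlet and
Neumann eigenvalues of the Laplacian (see Section~\ref{sect:pde}).

\begin{theorem}\label{th:intro}
Let $n\ge1$, let $F:(0,+\infty)^{n+2}\times[0,+\infty)^n\to\R$ be locally
Lipschitz, and set
\[
R(K):=F\big(|K|,\tau(K),\lambda_1(K),\dots,\lambda_n(K),
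\mu_1(K),\dots,\mu_n(K)\big).
\]
Then every solution of \eqref{eq:pb1}, and every solution of \eqref{eq:pb2},
is of class $C^{1,1}$.
\end{theorem}

In \cite{LP} this statement is deduced from three more general ones, numbered
2.3, 2.10 and 3.2 there. We prove all three, using only textbook facts on
convex bodies and on the Laplacian.

\paragraph{Motivations:}
Convex shapes are hard to perturb. If a boundary point lies inside a flat
face, no modification confined to a small ball around it preserves convexity.
An argument that examines the boundary one point at a time must then control a
competitor which differs from $K$ far away from that point. On the other hand,
$C^{1,1}$ regularity of a convex body has a global description: the body is a
union of balls of a fixed radius \cite[Proposition 2.4.3]{Ho}. This suggests
using a competitor which treats all boundary points at once.

\paragraph{State of the art:}
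Bucur \cite{Bu} obtained $C^1$ regularity of optimal convex shapes for
functionals of the volume and the Dirichlet eigenvalues. With a perimeter term
and $N=2$, $C^{1,1}$ regularity was established by Lamboley, Novruzi and
Pierre \cite{LNP} through an Euler--Lagrange equation, and by Goldman, Novaga
and Ruffini \cite{GNR} for a model of charged drops.

In general dimension, the only proof of Theorem~\ref{th:intro} known to us is
the original one, on which the uniform estimates of \cite[Theorem 4.2]{Pr} are
also based. It adapts an unpublished method of Caffarelli, Carlier and Lions:
the boundary is written as a graph, the body is cut by a suitable hyperplane,
and the loss of perimeter is bounded from below by a fine analysis of the
region that has been removed. The PDE terms are then treated separately. The
Dirichlet eigenvalues are compared with the torsion through an inequality from
\cite{Bu}, and the Neumann eigenvalues require Maz'ya's gradient bound
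\cite{Mz} together with uniform relative isoperimetric inequalities.

Our competitor, the union of the balls of radius $r$ contained in $K$, is a
classical object. It is the \emph{opening} of mathematical morphology
\cite{Ma1}. It describes the isoperimetric subsets and the Cheeger set of a
planar convex body \cite{SZ,KL}, and it serves to characterize $C^{1,\alpha}$
convex bodies in \cite{Ca}. Integrating the perimeters of inner parallel
bodies and comparing with Steiner's formula is a classical technique as well,
see \cite{Ma2,HS}. We have not found inequality \eqref{eq:key} below, or its
use for regularity, in the literature.

\paragraph{Strategy of proof and plan of the paper:}
We keep the three-step scheme of \cite{LP} and its notion of quasi-minimizer.
The main simplification is in the first step.
\begin{enumerate}
\item In Section~\ref{sect:qm} we prove that quasi-minimizers are $C^{1,1}$.
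The whole cutting procedure is replaced by Lemma~\ref{lem:key}, which follows
in a few lines from the coarea and Steiner formulas.
\item In Section~\ref{sect:vol} we show that solutions of \eqref{eq:pb1} and
\eqref{eq:pb2} are quasi-minimizers when $R$ is Lipschitz with respect to the
volume. The idea of restoring the volume by a Minkowski combination with $D$
is taken from \cite{LP}. The Brunn--Minkowski inequality spares us the study
of equality cases for mixed volumes made there.
\item In Section~\ref{sect:ex} we check this Lipschitz property for $\tau$,
$\lambda_n$ and $\mu_n$ in a single argument. Like \cite{LP}, we transplant
test functions in the manner of Burenkov and Lamberti \cite{BL1,BL2}. We only
need gradient bounds on smooth bodies, where the classical $P$-function method
of Payne and of Li and Yau applies (see \cite{Sp,LY}).
\end{enumerate}

\section{Regularity of optimal shapes}

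Let $B$ be the closed unit ball centered at the origin, and let $\inr(K)$ be
the inradius of $K$. We use three standard facts of convex geometry, for which
we refer to \cite[Chapters 1, 4, 5 and 7]{Sc}.
\begin{itemize}
\item \emph{Steiner's formula.} For $A\in\K^N$ and $t\ge0$,
\[
P(A+tB)=P(A)+\sum_{j=0}^{N-2}c_{N,j}\,V_j(A)\,t^{N-1-j},
\]
where the $c_{N,j}$ are positive constants. The intrinsic volumes $V_j$ and
the perimeter are nondecreasing for inclusion on $\K^N$. Hence so is
$A\mapsto P(A+tB)-P(A)$, that is,
\begin{equation}\label{eq:steiner}
P(A')-P(A)\le P(A'+tB)-P(A+tB)\qquad\text{for }A\subset A'\text{ in }\K^N.
\end{equation}
\item \emph{The Brunn--Minkowski inequality.} For $A,A'\in\K^N$, the function
$t\mapsto|(1-t)A+tA'|^{1/N}$ is continuous and concave on $[0,1]$.
\item \emph{The nearest point projection.} If $\pi_A$ is the projection onto a
nonempty compact convex set $A$, then $\pi_A$ and $\Id-\pi_A$ are
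$1$-Lipschitz, and $\dist(\cdot,A)^2$ is differentiable with gradient
$2(\Id-\pi_A)$.
\end{itemize}

\subsection{Regularity for quasi-minimizers}\label{sect:qm}

\begin{definition}[{\cite[Definition 2.1]{LP}}]\label{def:qm}
A body $K\in\K^N$ is a quasi-minimizer (of the perimeter under convexity
constraint), with constants $\Lambda\ge0$ and $\eps>0$, if
\begin{equation}\label{eq:qm}
P(K)-P(K')\le\Lambda|K\setminus K'|
\end{equation}
for every $K'\in\K^N$ such that $K'\subset K$ and $|K\setminus K'|\le\eps$.
\end{definition}

For $0<t<\inr(K)$, the inner parallel set
\[
K_t:=\{x\in\R^N,\ x+tB\subset K\}
\]
is a convex body. The set $K_t+tB$ is the union of the balls of radius $t$
contained in $K$, and it is a convex body too.

\begin{theorem}\label{th:qm}
Let $K$ be a quasi-minimizer with constants $\Lambda$ and $\eps$. Then
$K=K_r+rB$ for every $r\in(0,\inr(K))$ such that $r\Lambda<1$ and
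$rP(K)\le\eps$. In particular, $K$ is of class $C^{1,1}$.
\end{theorem}

The reason is that rounding $K$ at scale $r$ saves at least $1/r$ units of
perimeter for each unit of volume removed.

\begin{lemma}\label{lem:key}
Let $K\in\K^N$, $0<r<\inr(K)$ and $M:=K_r+rB$. Then
\begin{equation}\label{eq:key}
|K\setminus M|\le r\,\big(P(K)-P(M)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $0<t<r$, set $A_t:=K_r+(r-t)B$. We have
\[
\partial K_t=\{x\in K,\ \dist(x,\partial K)=t\},\qquad
\partial A_t=\{x\in\R^N,\ \dist(x,K_r)=r-t\}.
\]
The gradient of a distance function has norm one almost everywhere on the set
where the function is positive, so the coarea formula gives
\begin{equation}\label{eq:coarea}
|K|-|K_r|=\int_0^rP(K_t)\,dt,\qquad |M|-|K_r|=\int_0^rP(A_t)\,dt.
\end{equation}
Since $A_t+tB=M\subset K$, we have $A_t\subset K_t$. By \eqref{eq:steiner},
and then by the inclusion $K_t+tB\subset K$,
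\[
P(K_t)-P(A_t)\le P(K_t+tB)-P(A_t+tB)\le P(K)-P(M).
\]
Integrating over $t\in(0,r)$ and using \eqref{eq:coarea}, we obtain
\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qm}]
Let $M:=K_r+rB\subset K$. By \eqref{eq:key} we have
$|K\setminus M|\le rP(K)\le\eps$, so $M$ is admissible in \eqref{eq:qm}.
Therefore
\[
|K\setminus M|\le r\,\big(P(K)-P(M)\big)\le r\Lambda\,|K\setminus M|.
\]
As $r\Lambda<1$, this forces $|K\setminus M|=0$. Both sets are convex bodies,
so $K=M$.

It follows that $K=\{f\le r^2\}$, where $f:=\dist(\cdot,K_r)^2$. The gradient
$\nabla f=2(\Id-\pi_{K_r})$ is Lipschitz, and its norm equals $2r\neq0$ on
$\partial K$. By the implicit function theorem, $K$ is of class $C^{1,1}$.
\end{proof}

\subsection{Regularity with inclusion and volume constraints}\label{sect:vol}

We now assume that $R:\K^N\to\R$ has the following property: for all convex
bodies $D_1\subset D_2$, there is a constant $C$ such that
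\begin{equation}\label{eq:H}
|R(K)-R(K')|\le C|K\setminus K'|\quad\text{for all }K,K'\in\K^N
\text{ with }D_1\subset K'\subset K\subset D_2.
\end{equation}

\begin{theorem}\label{th:vol}
If $R$ satisfies \eqref{eq:H}, then every solution $K^*$ of \eqref{eq:pb1} or
of \eqref{eq:pb2} is a quasi-minimizer, and hence is of class $C^{1,1}$.
\end{theorem}

\begin{proof}
Choose the origin and $a>0$ so that $2aB\subset K^*$, and fix
$0<\eps<|\frac a2B|$. Let $K\subset K^*$ be a convex body with
$\delta:=|K^*\setminus K|\le\eps$. We must show that $P(K^*)-P(K)\le C\delta$,
where $C$ stands for constants that do not depend on $K$.

Note first that $aB\subset K$. Otherwise $K\subset\{x,\ x\cdot e<a\}$ for some
unit vector $e$, and $K^*\setminus K$ contains the ball
$\frac{3a}2e+\frac a2B$, whose volume exceeds $\eps$. We may thus apply
\eqref{eq:H} with $D_1=aB$ and $D_2=K^*$, which gives
\begin{equation}\label{eq:RK}
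R(K)-R(K^*)\le C\delta.
\end{equation}

\noindent\textbf{Without volume constraint:} The body $K$ is admissible in
\eqref{eq:pb1}, so $P(K^*)-P(K)\le R(K)-R(K^*)\le C\delta$.

\smallskip
\noindent\textbf{With volume constraint:} Since $|K|\le V_0<|D|$, there is
$t\in[0,1]$ such that $L:=(1-t)K+tD$ has volume $V_0$. We have
$K\subset L\subset D$ and $|L\setminus K|=\delta$. The Brunn--Minkowski
inequality gives $V_0^{1/N}\ge(1-t)|K|^{1/N}+t|D|^{1/N}$. As
$|K|=V_0-\delta$, we deduce
\[
t\le\frac{V_0^{1/N}-(V_0-\delta)^{1/N}}{|D|^{1/N}-V_0^{1/N}}\le C\delta.
\]
Fix $b$ with $D\subset bB$. Then $D\subset\frac baK$, so
$L\subset(1+\frac bat)K$ and
\[
P(L)\le\big(1+\tfrac bat\big)^{N-1}P(K)\le P(K)+C\delta,
\]
where we used $P(K)\le P(D)$. Moreover
$R(L)\le R(K)+C\delta\le R(K^*)+C\delta$, by \eqref{eq:H} with $D_1=aB$,
$D_2=D$, and by \eqref{eq:RK}. Since $L$ is admissible in \eqref{eq:pb2},
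\[
P(K^*)\le P(L)+R(L)-R(K^*)\le P(K)+C\delta.\qedhere
\]
\end{proof}

\section{Examples and applications}\label{sect:ex}

\subsection{PDE and spectral functionals}\label{sect:pde}

Sobolev spaces on a convex body are understood on its interior. The torsional
rigidity of $K\in\K^N$ is
\begin{equation}\label{eq:tau}
\tau(K)=\max_{f\in H^1_0(K)}\int_K\big(2f-|\nabla f|^2\big),
\end{equation}
and the maximizer is the torsion function, which solves $-\Delta u=1$. The
eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and
$0=\mu_1\le\mu_2\le\cdots$ are given by
\begin{equation}\label{eq:minmax}
\sigma_n(K)=\min_{\dim V=n}\ \max_{f\in V\setminus\{0\}}
\frac{\int_K|\nabla f|^2}{\int_Kf^2},
\end{equation}
where $V$ ranges over subspaces of $H_0^1(K)$ if $\sigma_n=\lambda_n$, and of
$H^1(K)$ if $\sigma_n=\mu_n$. For $0<a<b$ we set
\[
\K_{a,b}:=\{K\in\K^N,\ aB\subset K\subset bB\}.
\]
By \eqref{eq:tau} and \eqref{eq:minmax}, $\tau$ is nondecreasing and
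$\lambda_n$ is nonincreasing for inclusion, and $\mu_n\le\lambda_n$. Hence,
for $K\in\K_{a,b}$,
\begin{equation}\label{eq:bounds}
\tau(aB)\le\tau(K)\le\tau(bB),\quad
\lambda_n(bB)\le\lambda_n(K)\le\lambda_n(aB),\quad
0\le\mu_n(K)\le\lambda_n(aB).
\end{equation}

\begin{theorem}\label{th:lip}
Let $n\ge1$, $0<a<b$ and $J\in\{\tau,\lambda_n,\mu_n\}$. There is
$C=C(N,n,a,b)$ such that
\[
|J(K)-J(L)|\le C\,|K\triangle L|\qquad\text{for all }K,L\in\K_{a,b}.
\]
\end{theorem}

This is the last ingredient needed for the main result.

\begin{proof}[Proof of Theorem~\ref{th:intro}]
By Theorem~\ref{th:vol}, it is enough to check \eqref{eq:H}. Since $R$ is
invariant under translations, we may assume that
$aB\subset D_1\subset D_2\subset bB$ for some $0<a<b$. When $K$ ranges over
$\K_{a,b}$, \eqref{eq:bounds} shows that the arguments of $F$ stay in a
compact box contained in the domain of $F$. The function $F$ is Lipschitz on
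this box, so \eqref{eq:H} follows from Theorem~\ref{th:lip}.
\end{proof}

We prove Theorem~\ref{th:lip} with the help of two lemmas. From now on,
constants depend only on $N,n,a,b$. We denote by $\Lip(K)$ the space of
Lipschitz functions on $K$, with the norm
$\|f\|_{\Lip}:=\|f\|_\infty+\|\nabla f\|_\infty$, and by
$\Lip_0(K)\subset H^1_0(K)$ the subspace of those that vanish on $\partial K$.

\subsubsection{Gradient bounds on smooth bodies}

\begin{lemma}\label{lem:grad}
Let $K\in\K_{a,b}$ have a $C^\infty$ boundary. Let $u$ be its torsion
function, or a Dirichlet or Neumann eigenfunction of index at most $n$ with
$\int_Ku^2=1$. Then $\|u\|_{\Lip}\le C$.
\end{lemma}

\begin{proof}
In all cases $u$ is smooth up to the boundary. Let $\nu$ be the outer unit
normal.

\smallskip
\noindent\textbf{Torsion function:} Given $x_0\in\partial K$, the function
$\ell(x):=(x_0-x)\cdot\nu(x_0)$ takes its values in $[0,2b]$ on $K$. The
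maximum principle gives $0\le u\le\frac12\ell(2b-\ell)$, whence $u\le b^2/2$
and $|\nabla u(x_0)|\le b$. The directional derivatives of $u$ are harmonic,
so $|\nabla u|\le b$ in all of $K$.

\smallskip
\noindent\textbf{Gradient of an eigenfunction:} Let $-\Delta u=\sigma u$ and
$m:=\|u\|_\infty$. We claim that
\begin{equation}\label{eq:grad}
|\nabla u|\le2\sqrt\sigma\,m .
\end{equation}
If $\sigma=0$ then $u$ is constant, so assume $\sigma>0$ and set
$w:=|\nabla u|^2+2\sigma u^2-4\sigma m^2$. Then
\[
\Delta w=2|D^2u|^2+2\sigma|\nabla u|^2-4\sigma^2u^2\ge2\sigma w.
\]
On $\partial K$ we have $u\,\partial_\nu u=0$, so
$\partial_\nu w=2D^2u(\nu,\nabla u)$. This quantity is nonpositive, because
the second fundamental form $\mathrm{II}$ of $\partial K$ and its trace $H$
are nonnegative. Indeed:
\begin{itemize}
\item in the Neumann case, $\nabla u$ is tangent to $\partial K$, and
differentiating $\nabla u\cdot\nu=0$ in this direction gives
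$D^2u(\nu,\nabla u)=-\mathrm{II}(\nabla u,\nabla u)$;
\item in the Dirichlet case, $\nabla u=(\partial_\nu u)\nu$ and
$0=\Delta u=D^2u(\nu,\nu)+H\partial_\nu u$ on $\partial K$, so
$D^2u(\nu,\nabla u)=-H(\partial_\nu u)^2$.
\end{itemize}
With $w_+:=\max\{w,0\}$, we obtain
\[
2\sigma\int_Kw_+^2\le\int_Kw_+\Delta w
=\int_{\partial K}w_+\,\partial_\nu w-\int_K|\nabla w_+|^2\le0.
\]
Thus $w\le0$, which implies \eqref{eq:grad}.

\smallskip
\noindent\textbf{Size of an eigenfunction:} Pick $x_0\in K$ with $|u(x_0)|=m$,
and let $s:=(1+8b\sqrt\sigma)^{-1}$. The set $(1-s)x_0+sK$ is contained in
$K$, and its points lie within distance $2bs$ of $x_0$. By \eqref{eq:grad} we
have $|u|\ge m/2$ on this set, so
\[
1=\int_Ku^2\ge\frac{m^2}4\,s^N|aB|.
\]
Since $\sigma\le\lambda_n(aB)$, this bounds $m$, and then $|\nabla u|$ by
\eqref{eq:grad}.
\end{proof}

\subsubsection{Transplantation of test functions}

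\begin{lemma}\label{lem:T}
Let $K,L\in\K_{a,b}$, and let $X$ stand for either $\Lip$ or $\Lip_0$. There
are a linear map $T:X(K)\to X(L)$ and an open set $S\subset K\cap L$ such that
\[
|K\setminus S|+|L\setminus S|\le3\,|K\triangle L|
\]
and, for all $f\in X(K)$, we have $Tf=f$ on $S$ and
$\|Tf\|_{\Lip}\le C\|f\|_{\Lip}$.
\end{lemma}

\begin{proof}
For $X=\Lip$, take $Tf:=(f\circ\pi_K)_{|L}$ and $S:=\Int(K\cap L)$.

For $X=\Lip_0$ we multiply by a cutoff function. Let
$g(x):=\inf\{s>0,\ x\in sK\}$ be the gauge of $K$, and let $h$ be the gauge of
$K\cap L$. These functions are positively $1$-homogeneous and
$\frac1a$-Lipschitz, and $g\le h$. On $\Int(K)=\{g<1\}$, define
\[
\eta:=\min\Big\{1,\ \frac{2(1-h)_+}{1-g}\Big\}.
\]
This function is locally Lipschitz. Almost everywhere, its gradient equals
either $0$ or $(\eta\nabla g-2\nabla h)/(1-g)$, so
$|\nabla\eta|\le\frac3{a(1-g)}$. Now let $f\in\Lip_0(K)$. Each $x\in K$ can be
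written $x=g(x)y$ with $y\in\partial K$, and so
\[
|f(x)|=|f(x)-f(y)|\le b\,(1-g(x))\,\|\nabla f\|_\infty .
\]
Hence $|\nabla(\eta f)|\le(1+3b/a)\|\nabla f\|_\infty$. Since also
$|\eta f|\le|f|$, the extension of $\eta f$ by zero is Lipschitz on $\R^N$,
and it vanishes outside $\Int(K\cap L)$. We let $Tf$ be its restriction to
$L$.

Set $S:=\{2h-g<1\}$. Then $S\subset\{h<1\}=\Int(K\cap L)$, and $\eta=1$ on
$S$. By polar coordinates and the convexity of $s\mapsto s^{-N}$,
\[
|S|+|K|=\frac1N\int_{\partial B}\big((2h-g)^{-N}+g^{-N}\big)
\ge\frac2N\int_{\partial B}h^{-N}=2|K\cap L|.
\]
In other words $|(K\cap L)\setminus S|\le|K\setminus L|$. Therefore
\[
|K\setminus S|+|L\setminus S|
=|K\triangle L|+2|(K\cap L)\setminus S|\le3|K\triangle L|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $\delta:=|K\triangle L|$ and $\sigma_n\in\{\lambda_n,\mu_n\}$. As $K$ and
$L$ play symmetric roles, it suffices to prove
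\begin{equation}\label{eq:oneside}
\tau(L)\ge\tau(K)-C\delta,\qquad\sigma_n(L)\le\sigma_n(K)+C\delta.
\end{equation}

\noindent\textbf{Case of a smooth $K$:} Let $T$ be given by
Lemma~\ref{lem:T}, with $X=\Lip_0$ for $\tau$ and $\lambda_n$, and with
$X=\Lip$ for $\mu_n$. Let $V$ be spanned by orthonormal eigenfunctions for
$\sigma_1(K),\dots,\sigma_n(K)$. Let $f$ be either the torsion function of
$K$, or an element of $V$ with $\int_Kf^2=1$. By Lemmas~\ref{lem:grad} and
\ref{lem:T}, the norms $\|f\|_{\Lip}$ and $\|Tf\|_{\Lip}$ are bounded by a
constant. Since $Tf=f$ on $S$, there is a constant $C_0$ such that
\[
\Big|\int_LTf-\int_Kf\Big|+\Big|\int_L(Tf)^2-\int_Kf^2\Big|
+\Big|\int_L|\nabla Tf|^2-\int_K|\nabla f|^2\Big|\le C_0\delta.
\]
For the torsion function, using $Tf$ as a test function for $\tau(L)$ gives
the first inequality in \eqref{eq:oneside}. For the second one, suppose first
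that $C_0\delta\le\frac12$. Then $T$ is injective on $V$, and
\eqref{eq:minmax} with the space $T(V)$ gives, in view of \eqref{eq:bounds},
\[
\sigma_n(L)\le\frac{\sigma_n(K)+C_0\delta}{1-C_0\delta}
\le\sigma_n(K)+C\delta.
\]
If $C_0\delta>\frac12$, we simply have
$\sigma_n(L)\le\lambda_n(aB)\le2C_0\lambda_n(aB)\,\delta$.

\smallskip
\noindent\textbf{General case:} For $j\ge2$, let $g_j$ be the convolution of
the gauge $g$ of $K$ with an even, smooth probability density supported in
$\frac ajB$. Then $g_j$ is smooth and convex, and $g\le g_j\le g+\frac1j$.
Since $g_j(0)<1$, the gradient of $g_j$ does not vanish on $\{g_j=1\}$. So
$K^j:=\{g_j\le1\}$ is a smooth convex body, and
\[
\big(1-\tfrac1j\big)K\subset K^j\subset K.
\]
By the first case, applied in $\K_{a/2,b}$, \eqref{eq:oneside} holds for the
pair $(K^j,L)$ with a constant independent of $j$. We have
$|K^j\triangle L|\to\delta$. By monotonicity and scaling,
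$\tau(K^j)\to\tau(K)$ and $\lambda_n(K^j)\to\lambda_n(K)$. Finally, let
$V\subset H^1(K)$ be an optimal space for $\mu_n(K)$ in \eqref{eq:minmax}. On
this finite-dimensional space, the quadratic forms $\int_{K^j}f^2$ and
$\int_{K^j}|\nabla f|^2$ converge to $\int_Kf^2$ and $\int_K|\nabla f|^2$.
Restricting the elements of $V$ to $K^j$ thus gives
$\limsup_j\mu_n(K^j)\le\mu_n(K)$. Letting $j\to\infty$, we obtain
\eqref{eq:oneside} for $(K,L)$.
\end{proof}

\subsection{Sharpness of the $C^{1,1}$ regularity}

The proof of Theorem~\ref{th:intro} is now complete. We end by noting that a
standard calibration argument gives the converse of Theorem~\ref{th:qm}.

\begin{prop}\label{prop:converse}
A convex body $K$ is a quasi-minimizer if and only if $K=A+rB$ for some
nonempty compact convex set $A$ and some $r>0$.
\end{prop}

\begin{proof}
The direct implication is Theorem~\ref{th:qm}. Conversely, let $K=A+rB$. The
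vector field $Z:=(\Id-\pi_A)/r$ is $\frac1r$-Lipschitz, satisfies $|Z|\le1$ in
$K$, and equals the outer unit normal on $\partial K$. For every convex body
$K'\subset K$, the divergence theorem gives
\[
P(K)-P(K')\le\int_K\dive Z-\int_{K'}\dive Z\le\frac Nr\,|K\setminus K'|.
\qedhere
\]
\end{proof}

When $A$ is a segment, we obtain in every dimension a quasi-minimizer which is
not of class $C^2$. A planar example of this form was found in
\cite[Section 3.3]{LP}, by way of the best constant in the quantitative
isoperimetric inequality for convex sets.

\begin{thebibliography}{99}

\bibitem{Bu} D.~Bucur, Regularity of optimal convex shapes,
\emph{J. Convex Anal.} 10 (2003), 501--516.

\bibitem{BL1} V.~I.~Burenkov and P.~D.~Lamberti, Spectral stability of general
non-negative self-adjoint operators with applications to Neumann-type
operators, \emph{J. Differential Equations} 233 (2007), 345--379.

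\bibitem{BL2} V.~I.~Burenkov and P.~D.~Lamberti, Spectral stability of
Dirichlet second order uniformly elliptic operators,
\emph{J. Differential Equations} 244 (2008), 1712--1740.

\bibitem{Ca} A.~Cappello, An approximate inner ball condition characterizing
$C^{1,\alpha}$ convex bodies, arXiv:2610.36238 (2026).

\bibitem{GNR} M.~Goldman, M.~Novaga and B.~Ruffini, On minimizers of an
isoperimetric problem with long-range interactions under a convexity
constraint, \emph{Anal. PDE} 11 (2018), 1113--1142.

\bibitem{HS} M.~A.~Hern\'andez Cifre and E.~Saor\'{\i}n, On the volume of
inner parallel bodies, \emph{Adv. Geom.} 10 (2010), 275--286.

\bibitem{Ho} L.~H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{KL} B.~Kawohl and T.~Lachand-Robert, Characterization of Cheeger sets
for convex subsets of the plane, \emph{Pacific J. Math.} 225 (2006), 103--118.

\bibitem{LNP} J.~Lamboley, A.~Novruzi and M.~Pierre, Regularity and
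singularities of optimal convex shapes in the plane,
\emph{Arch. Ration. Mech. Anal.} 205 (2012), 311--343.

\bibitem{LP} J.~Lamboley and R.~Prunier, Regularity in shape optimization
under convexity constraint, \emph{Calc. Var. Partial Differential Equations}
62 (2023); arXiv:2204.09317.

\bibitem{LY} P.~Li and S.-T.~Yau, Estimates of eigenvalues of a compact
Riemannian manifold, in \emph{Geometry of the Laplace Operator},
Proc. Sympos. Pure Math. 36, Amer. Math. Soc., 1980, 205--239.

\bibitem{Ma1} G.~Matheron, \emph{Random Sets and Integral Geometry},
Wiley, 1975.

\bibitem{Ma2} G.~Matheron, La formule de Steiner pour les \'erosions,
\emph{J. Appl. Probab.} 15 (1978), 126--135.

\bibitem{Mz} V.~Maz'ya, Boundedness of the gradient of a solution to the
Neumann--Laplace problem in a convex domain,
\emph{C. R. Math. Acad. Sci. Paris} 347 (2009), 517--520.

\bibitem{Pr} R.~Prunier, Fuglede-type arguments for isoperimetric problems and
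applications to stability among convex shapes, arXiv:2304.12157 (2023).

\bibitem{Sc} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory},
second expanded edition, Cambridge University Press, 2014.

\bibitem{Sp} R.~P.~Sperb, \emph{Maximum Principles and Their Applications},
Academic Press, 1981.

\bibitem{SZ} E.~Stredulinsky and W.~P.~Ziemer, Area minimizing sets subject to
a volume constraint in a convex set, \emph{J. Geom. Anal.} 7 (1997), 653--677.

\end{thebibliography}
\end{document}
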